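# How Many Passes Does Benign Overfitting Take? The Training Risk of SGD for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Benign overfitting is a statement about two risks: the training risk stays below the noise level while the excess test risk vanishes. For stochastic gradient descent (SGD) in overparameterized linear regression, existing theory mostly concerns the second. We analyze both and determine how many passes over the data benign overfitting takes. Let $\tau(N)$ be the sum of the covariance eigenvalues beyond the $N$-th.

(i) One pass of averaged SGD never overfits a fixed distribution, for any stable stepsize schedule.

(ii) For multi-pass SGD we prove a training-risk formula and two-sided bounds on the capped test risk that hold for every bounded feature distribution. Under a weak moment condition, SGD can overfit a fixed distribution benignly if and only if $\tau$ is slowly varying, and it then needs order $1/\tau(N)$ passes.

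(iii) Momentum removes this cost. For every slowly varying $\tau$, a single pass with $O(\log N)$ momentum buffers overfits benignly. For Gaussian features and invariant kernels, its training risk and excess risk both tend to zero.

## 1 Introduction

Overparameterized models trained by stochastic gradient methods often fit noisy labels and still predict well. For ordinary least squares (OLS, the minimum-norm interpolator), Bartlett et al. (2020) identified the covariance spectra that allow this, assuming independent sub-Gaussian coordinates. OLS fits the data by definition. An iterative algorithm has to spend computation to do so, and whether it overfits is a separate question from whether it generalizes.

**SGD for linear regression.** We observe $N$ i.i.d. pairs $(x_i,y_i)$, where $x_i$ lies in a separable Hilbert space and $y_i=\langle w^*,x_i\rangle+\xi_i$ with noise variance $\sigma^2$. Starting from $w_0=0$, SGD performs
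$$w_t=w_{t-1}+\gamma_t\big(y_{i_t}-\langle w_{t-1},x_{i_t}\rangle\big)x_{i_t}.$$
*One-pass* SGD takes $i_t=t$ for $t\le N$. *$K$-pass* SGD runs $T=KN$ steps with independent uniform indices and a constant stepsize $\gamma$, and returns $\bar w=T^{-1}\sum_{t<T}w_t$. For an output $\hat w$ and a fresh point $x$, define
$$\mathrm{Train}=\mathbb E\frac1N\sum_i(y_i-\langle\hat w,x_i\rangle)^2,\qquad \mathrm{Excess}=\mathbb E\langle\hat w-w^*,x\rangle^2,$$
$$\mathrm{Capped}=\mathbb E\min\{\sigma^2,\langle\hat w-w^*,x\rangle^2\}.$$
As $N\to\infty$, an algorithm *overfits* if $\limsup\mathrm{Train}<\sigma^2$. It does so *benignly* if also $\mathrm{Capped}\to0$.

The cap prevents rare test points from dominating when the distribution is arbitrary. If the regression function is bounded, $\mathrm{Capped}\to0$ implies that the clipped predictor has vanishing excess risk.

**Does SGD overfit at all?** Zou et al. (2021) proved sharp excess risk bounds for one pass of averaged SGD. Their Figure 1(b) shows this algorithm overfitting benignly on the spectrum $\lambda_i=i^{-1}\log^{-2}i$, and they name an explanation of this effect as a central goal. Their theorems bound only the test risk. They also ask how far their fourth moment assumption can be relaxed.

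**Our contributions.**

1. The overfitting of one-pass averaged SGD disappears as $N$ grows, for every fixed distribution. On the spectrum above, no deterministic linear combination of the iterates can overfit with vanishing excess risk (Theorem 2.4).
2. We describe the training and test risks of $K$-pass SGD on any bounded distribution through one deterministic equation (Theorem 2.5). This gives a necessary and sufficient spectral condition, the required number of passes, and the limiting training curve (Corollaries 2.6 and 2.7).
3. With momentum, one pass suffices on all the fixed spectra for which many passes of SGD suffice (Theorem 5.1). In particular, whenever OLS is benign for a fixed Gaussian distribution, a streaming method that stores $O(\log N)$ vectors drives both risks to zero.

**Notation.** Let $H=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and set
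$$\tau(k)=\sum_{i>k}\lambda_i,\qquad d_j(\kappa)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\kappa}\Big)^j\quad(j=1,2).$$
The tail $\tau$ is *slowly varying* if it is positive and $\tau(2k)/\tau(k)\to1$. We write $\|u\|_M^2=u^\top Mu$, and $\|\cdot\|_F$ for the Frobenius norm. A scalar added to an operator means that multiple of $I$. The constants $c,C>0$ are absolute in finite-sample bounds. In asymptotic arguments they may depend on quantities held fixed.

## 2 Main Results

Each result lists which of the following assumptions it uses.

**Assumption 2.1 (Model).** $H\neq0$ and $\mathbb E\|x\|^4<\infty$. The noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $x$.

**Assumption 2.2 (Bounded features).** $\|x\|\le R$ almost surely, and $\gamma\le1/(2R^2)$.

**Assumption 2.3 (Spectral moments).** There is $\alpha\ge1$ such that, for every bounded function $f\ge0$,

- (a) $\mathbb E[(x^\top f(H)x)\,xx^\top]\preceq\alpha\operatorname{tr}(Hf(H))\,H$;
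- (b) $\mathbb E[(x^\top f(H)x)^2\,xx^\top]\preceq\alpha^2\big(\operatorname{tr}(Hf(H))\big)^2H$.

Part (a) is the condition of Zou et al. (2021), restricted to functions of $H$. Part (b) implies (a) by Cauchy–Schwarz, and it holds when $H^{-1/2}x$ is sub-Gaussian. Both hold with $\alpha=1$ when $x^\top f(H)x$ is constant for each $f$. We call such distributions *homogeneous*. Examples are uniform one-hot features, independent coordinates $\pm\sqrt{\lambda_i}$, and, for uniform inputs, translation-invariant kernels on a torus and dot-product kernels on a sphere.

### 2.1 One Pass Does Not Overfit

**Theorem 2.4 (One-pass SGD).** Under Assumption 2.1, run one pass with deterministic stepsizes $0\le\gamma_t\le\gamma\le1/\lambda_1$. Return $\hat w=\sum_{t=0}^Na_tw_t$ with deterministic real weights, and let $\kappa=1/(\gamma N)$.

(a) If the weights are nonnegative and sum to one, then
$$\sigma^2-\mathrm{Train}\le2\sigma^2\sum_i\min\{1/N,\gamma\lambda_i\}.$$

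(b) For arbitrary weights,
$$\sigma^2-\mathrm{Train}\le12\,\sigma\sqrt{\mathrm{Excess}}\;\frac{d_1(\kappa)}{\sqrt{N d_2(\kappa)}}.$$

For a fixed distribution, the bound in (a) tends to zero by dominated convergence. For $\lambda_i=i^{-1}\log^{-2}(i+1)$ it has order $1/\log N$, which is slow enough to leave a visible gap in simulations. For this spectrum and fixed $\gamma$, we have $d_1\asymp N/\log N$ and $d_2\asymp N/\log^2N$. Part (b) therefore gives $\sigma^2-\mathrm{Train}\le C\sigma\sqrt{\mathrm{Excess}}$, even when extrapolation is allowed.

### 2.2 Benign Overfitting of Multi-Pass SGD

Put $\mu=1/(\gamma K)$ and $\kappa=\mu/N$. Consider the equations
$$\rho(x)=\frac1{1+q(x)},\qquad q(x)=x^\top(NH_\rho+\mu)^{-1}x,\qquad H_\rho=\mathbb E[\rho(x)xx^\top].\tag{1}$$
The induced map on $\rho$ preserves order. Iterating it from $\rho\equiv1$ gives a decreasing sequence, whose limit solves (1) by dominated convergence. We use this solution and define
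$$\Delta=\frac1N\big\|H_\rho(H_\rho+\kappa)^{-1}\big\|_F^2,\qquad\psi(s)=\frac{1-e^{-s}}s,\quad\psi(0)=1.$$

**Theorem 2.5 (Training and test risk for any distribution).** Suppose Assumptions 2.1 and 2.2 hold, $N\ge2$ and $K\ge1$. Let $B=\|w^*\|^2(\kappa+R^2/\sqrt N)$. For every $\eta\in(0,1]$, $K$-pass SGD satisfies
$$c\,\sigma^2\Delta\ \le\ \mathrm{Capped}\ \le\ C\sigma^2\Big(\frac\Delta\eta+\mathbb P(\rho(x)<\eta)\Big)+B,\tag{2}$$
$$\Big|\sqrt{\mathrm{Train}}-\sigma\sqrt{\mathbb E\,\psi(q(x))^2}\Big|\le C\sigma\big(\sqrt\Delta+K^{-1/2}\big)+\sqrt B,\tag{3}$$
$$\sigma^2-\mathrm{Train}\le4\sigma^2d_1(\kappa)/N.\tag{4}$$

Here $q(x)$ measures how far SGD has gone in memorizing a label at $x$: a fraction $\psi(q(x))$ of the noise remains unfitted. The quantity $N\Delta$ is an effective dimension in which memorized points are discounted. At $K=1$ we have $\rho\ge2/3$, so $\Delta$ has the order of the variance term of Zou et al. (2021).

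Consider any sequence of distributions with $B\to0$, $K\to\infty$ and $q(x)$ bounded in probability. The theorem shows that SGD overfits benignly **if and only if** $\Delta\to0$ and $\liminf\mathbb E\min\{1,q(x)\}>0$.

**Special cases.** Under Assumption 2.3(a), the spectrum alone decides whether some stopping time works.

**Corollary 2.6 (Which spectra).** Let the distribution depend on $N$ and satisfy Assumptions 2.1, 2.2 and 2.3(a), with $\sigma,R,\alpha$ fixed and $\|w^*\|$ bounded. Some choice of $\gamma_N,K_N$ makes SGD overfit benignly if and only if there are $k=k_N$ with $\tau(k)>0$ and
$$\frac kN\to0,\qquad\frac{N\sum_{i>k}\lambda_i^2}{\tau(k)^2}\to0.\tag{5}$$
For a fixed distribution, (5) holds if and only if $\tau$ is slowly varying.

For slowly varying $\tau$, define $s_N(x)=x^\top(NH+\tau(N))^{-1}x$. Then $\mathbb Es_N\to1$, and $s_N\to1$ in $L^2$ for Gaussian and homogeneous distributions (Lemma D.2).

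**Corollary 2.7 (How many passes).** Fix a distribution and a stepsize satisfying Assumptions 2.1 and 2.2, with $\tau$ slowly varying. If $\gamma K\tau(N)\to0$, then $\liminf\mathrm{Train}\ge\sigma^2$. If $\gamma K\tau(N)\to\theta\in(0,\infty)$, then
$$\mathrm{Capped}\to0,\qquad\mathrm{Train}=\sigma^2\,\mathbb E\,\psi(\theta s_N(x))^2+o(1).$$
Under Assumption 2.3(a), the second case is benign overfitting.

For homogeneous features with $\lambda_i=i^{-1}\log^{-2}(i+1)$, running $\theta\gamma^{-1}\log N$ passes gives limiting training risk $\sigma^2(1-e^{-\theta})^2/\theta^2$.

### 2.3 Comparisons to OLS and Ridge Regression

Condition (5) is the one that Bartlett et al. (2020) found for OLS with independent coordinates. With dependent coordinates it still governs SGD, but stopping early can be essential.

**Example 2.8.** Let $x=(\zeta,e_J)$, where $\zeta$ is a uniform sign and $J$ is independent and uniform on $\{1,\dots,N^2\}$. Take $w^*=0$ and $\gamma=1/4$. This distribution is homogeneous and satisfies (5). If $K\to\infty$ and $K=o(N)$, then $\mathrm{Train}\to0$ and $\mathrm{Capped}\to0$. If $K\ge4N$, then $\liminf\mathrm{Capped}>0$. The same failure occurs for OLS and for ridge regression with penalty $\mu\le1/N$.

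In this example $\Delta\le2/N$ for every $K$, so the dependence on $\rho$ in (2) cannot be removed.

## 3 Further Related Work

Tsigler and Bartlett (2023) and Cheng and Montanari (2024) analyze ridge regression under concentration assumptions. McRae et al. (2022) and Barzilai and Shamir (2024) allow dependent features by controlling the extreme eigenvalues of a tail Gram matrix. The generic bound of McRae et al. needs a tail effective rank of order $N^2$, whereas (5) asks only for $\omega(N)$. Zhou et al. (2024) derive (5), and the fixed-spectrum criterion $k\lambda_{k+1}/\tau(k)\to0$, from a Gaussian ansatz.

Equation (1) is a regularized form of the scatter equations of Maronna (1976) and Tyler (1987). Weighting by inverse tail norms also appears in Shamir (2022). We use leave-one-out exchangeability in the spirit of Mourtada and Rosasco (2022). The monotonicity of the variance in the ridge parameter was exploited by Li, Zhang and Lin (2024).

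Lin and Rosasco (2017), Pillaud-Vivien et al. (2018) and Zou et al. (2022) bound the test risk of multi-pass SGD. We borrow their decomposition into gradient descent and a fluctuation. Koren et al. (2022) and Ranade and Sahai (2026) construct problems on which one-pass SGD generalizes with a *large* training error.

Lucas et al. (2019) proposed using several momentum buffers. Yarotsky (2025) accelerates SGD on power-law spectra with fractional-power transfer functions and their rational approximations. The method in Section 5 follows that design idea. To our knowledge, its use to fit the training labels in one pass is new.

## 4 Proof Outline

**One pass.** The response to a single label has an explicit expectation, because later samples are independent of it. This response changes little across eigenvalues below $1/(\gamma N)$. Amplifying it in the far tail, where labels are memorized, also amplifies it in directions that matter for prediction (Appendix A).

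**Ridge regression on arbitrary data.** Equation (1) rescales the regularized Gram matrix to the form $I+W+L$. Here $W$ has zero diagonal and expected squared Frobenius norm at most about $N\Delta$, and $L\succeq0$ has effective rank $O(N\Delta)$. Variational bounds on the diagonal of the inverse then control most leave-one-out predictions, with no control of extreme eigenvalues. For the lower bound, small variance forces two halves of the sample to span nearly orthogonal subspaces, while their expected overlap is always at least $cN\Delta$ (Appendix B).

**From ridge regression to SGD.** The second moment of each training residual stays bounded along the SGD path. It follows that SGD and ridge regression have comparable variance at every test point (Appendix C). Appendix D derives the corollaries.

## 5 The Effect of Momentum

To memorize a label in one visit, its gradient must eventually receive weight about $1/\tau(N)$. A stepsize this large destabilizes the leading directions. We therefore deliver the weight gradually, over geometrically spaced time scales.

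Fix an integer $m\ge0$ and weights $b_j\propto2^{j/2}$, $0\le j\le m$, with $\sum_jb_j=\gamma$. Starting from zero, iterate for $t=1,\dots,N$:
$$h_t=(y_t-\langle w_{t-1},x_t\rangle)x_t,\qquad u_t^{(j)}=(1-2^{-j})u_{t-1}^{(j)}+2^{-j}h_t,\qquad w_t=w_{t-1}+\sum_{j=0}^mb_ju_t^{(j)}.\tag{6}$$

**Theorem 5.1 (Benign overfitting in one pass).** Fix $\theta>0$ and a distribution satisfying Assumptions 2.1 and 2.3(b), with $\tau$ slowly varying. Let $\gamma=\theta/\tau(N)$. There is a sequence $m_N\le\log_2N$ for which the last iterate of (6) satisfies
$$\mathrm{Excess}\to0,\qquad\mathrm{Train}=\sigma^2\,\mathbb E(1-\theta s_N(x))^2+o(1).$$
Taking $\theta=1/\alpha$ gives $\limsup\mathrm{Train}\le(1-1/\alpha)\sigma^2$. For Gaussian and homogeneous distributions, $\theta=1$ gives $\mathrm{Train}\to0$.

The test guarantee here is for the uncapped risk, and the features need not be bounded. Each sample is read once and discarded. By Corollary 2.7, plain SGD needs a diverging number of passes to reach any fixed training risk below $\sigma^2$. The proof is in Appendix E.

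## 6 Discussion

For SGD, the tail trace answers two questions. Its slow variation decides whether benign overfitting is possible, and its size sets the number of passes. Momentum reduces that number to one.

**What remains open.** The signal term $B$ is not sharp. Theorem 2.5 concerns the capped risk and sampling with replacement, and its two test bounds separate as $\rho\to0$. Theorem 5.1 is asymptotic and uses $\tau(N)$ for tuning. We do not know whether a bounded number of buffers suffices for every slowly varying tail.

**Other losses.** Our proofs use linearity in the labels. Counting the passes needed under a classification loss will require a different argument.

## Appendix A. Proof of Theorem 2.4

The output is a term independent of the noise plus $\sum_t\xi_tU_tx_t$. The operator $U_t$ depends only on $x_{t+1},\dots,x_N$, and $\mathbb EU_t=P_t(H)$, where
$$P_t(\lambda)=\gamma_t\sum_{j\ge t}a_j\prod_{t<l\le j}(1-\gamma_l\lambda).$$
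Write $P(\lambda)=(P_t(\lambda))_{t=1}^N$. Expanding the training loss and dropping its quadratic term gives the first inequality below. Jensen's inequality gives the second:
$$\sigma^2-\mathrm{Train}\le\frac{2\sigma^2}N\sum_{i,t}\lambda_iP_t(\lambda_i),\qquad\mathrm{Excess}\ge\sigma^2\sum_i\lambda_i^2\|P(\lambda_i)\|^2.\tag{7}$$

(a) We have $0\le P_t(\lambda_i)\le\gamma$. Telescoping gives $\lambda_i\sum_tP_t(\lambda_i)=\sum_ja_j[1-\prod_{l\le j}(1-\gamma_l\lambda_i)]\le1$. Insert both bounds in (7).

(b) Telescoping the difference of two products gives
$$P_t(\lambda')-P_t(\lambda)=(\lambda-\lambda')\gamma_t\sum_{j>t}\Big[\prod_{t<l<j}(1-\gamma_l\lambda')\Big]P_j(\lambda).$$
Thus $\|P(\lambda')\|\le(1+|\lambda-\lambda'|/\kappa)\|P(\lambda)\|$ for $\lambda,\lambda'\in[0,\lambda_1]$.

Let $p=\sup_{\lambda_i\le\kappa}\|P(\lambda_i)\|$, or $p=0$ if there is no such eigenvalue. Then $p\le2(1+\lambda_i/\kappa)\|P(\lambda_i)\|$ for every $i$, so $\mathrm{Excess}\ge\sigma^2p^2\kappa^2d_2/4$.

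At most $4d_2$ eigenvalues exceed $\kappa$, and the others sum to at most $2\kappa d_1$. By (7) and Cauchy–Schwarz,
$$\sigma^2-\mathrm{Train}\le\frac{2\sigma^2}{\sqrt N}\Big(\frac{2\sqrt{d_2\,\mathrm{Excess}}}\sigma+2p\kappa d_1\Big)\le\frac{2\sigma\sqrt{\mathrm{Excess}}}{\sqrt N}\Big(2\sqrt{d_2}+\frac{4d_1}{\sqrt{d_2}}\Big).$$
The claim follows from $d_2\le d_1$. ∎

## Appendix B. Ridge Regression on Arbitrary Data

Let $X$ have rows $x_i^\top$, and put
$$G=XX^\top,\quad S=\mu(G+\mu)^{-1},\quad D=\operatorname{diag}(\rho(x_i)),\quad V(x)=\|(G+\mu)^{-1}Xx\|^2.$$

**Lemma B.1.** For $N$ samples, any $\mu>0$ and an independent point $x$,

1. $\mathbb E\min\{1,\rho(x)V(x)\}\le24\Delta$;
2. $\mathbb E\|S-D\|_F^2\le108N\Delta$;
3. $\mathbb E\min\{1,V(x)\}\ge\Delta/1000$.

We use the following consequence of Jensen's inequality. For a random trace-class $Y\succeq0$, a fixed orthonormal basis and $f(s)=s/(1+s)$,
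$$\mathbb E\operatorname{tr}f(Y)\le\sum_j\mathbb Ef(Y_{jj})\le\sum_jf(\mathbb EY_{jj}).\tag{8}$$

### B.1 Preliminaries

Set $Q=\mu(NH_\rho+\mu)^{-1}$, $A=I-Q$ and $v(x)=\sqrt{\rho(x)/\mu}\,Q^{1/2}x$. Equation (1) gives
$$\|v\|^2=1-\rho,\qquad N\,\mathbb E[vv^\top]=A,\qquad\|A\|_F^2=N\Delta.\tag{9}$$
Keep $Q$ fixed and form the sample matrices from $n\le N+1$ points. Let $Z$ have rows $v_i^\top=v(x_i)^\top$. Then
$$M:=\mu^{-1}D^{1/2}(G+\mu)D^{1/2}=M_0+L,$$
where
$$M_0=D+ZZ^\top=I+W,\qquad L=Z(Q^{-1}-I)Z^\top\succeq0.$$
By (9), $W$ has zero diagonal and $\mathbb E\|W\|_F^2=n(n-1)\Delta/N\le n\Delta$.

Let $\Omega=(G+\mu)^{-1}$, $a_{ij}=-\Omega_{ij}/\Omega_{ii}$ and $V_i=\sum_{j\ne i}a_{ij}^2$. By block inversion, $(a_{ij})_{j\ne i}$ are the ridge weights for predicting at $x_i$ from the other points. For $n=N+1$, the pair $(x_i,V_i)$ therefore has the law of $(x,V(x))$.

### B.2 Upper Bounds

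Take $n\in\{N,N+1\}$ and define
$$p_i=1/(M^{-1})_{ii},\qquad p_i^0=1/(M_0^{-1})_{ii}\le\min\{1,p_i\},\qquad\delta_i=(1-p_i^0)+(1-1/p_i)_+.$$
We first show that $\mathbb E\delta_i\le6\Delta$.

*The first term.* Let primes denote deletion of point $i$. The Schur complement formula gives $1-p_i^0=v_i^\top Y'v_i$, where $Y'=Z'^\top(M_0')^{-1}Z'$ is independent of $v_i$. The operator $U=(M_0')^{-1/2}Z'$ is a contraction, and $Y'=Z'^\top Z'-U^\top W'U$. Hence
$$\mathbb E(1-p_i^0)=\frac{\mathbb E\operatorname{tr}(AY')}N\le\frac{(n-1)\Delta+\|A\|_F\,\mathbb E\|W'\|_F}N\le2\Delta.$$

*The second term.* Let $Y=(I+L)^{-1}$ and $J=I-Y$. Expanding $(M^{-1}-Y)M(M^{-1}-Y)\succeq0$ gives
$$M^{-1}\succeq Y-YWY=I-J-W+JW+YWJ.$$
Since $W_{ii}=0$ and $0\preceq J\preceq I$,
$$\sum_i(1-1/p_i)_+\le\operatorname{tr}J+2\|J\|_F\|W\|_F\le2\operatorname{tr}J+\|W\|_F^2.$$
The matrix $L$ has the same nonzero eigenvalues as $(Q^{-1}-I)^{1/2}Z^\top Z(Q^{-1}-I)^{1/2}$. Apply (8) to this operator in an eigenbasis of $A$, with eigenvalues $\beta_j$:
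$$\mathbb E\operatorname{tr}J\le\sum_jf\Big(\frac nN\frac{\beta_j^2}{1-\beta_j}\Big)\le\frac nN\sum_j\frac{\beta_j^2}{1-\beta_j+\beta_j^2}\le\frac43n\Delta.$$
Exchangeability gives $\mathbb E(1-1/p_i)_+\le4\Delta$, and so $\mathbb E\delta_i\le6\Delta$.

*Part 1.* Among vectors whose $i$-th coordinate is one, let $g$ minimize $\|g\|_M^2$ and let $g^0$ minimize $\|g^0\|_{M_0}^2$. The minima are $p_i$ and $p_i^0$, and $g_j=-a_{ij}\sqrt{\rho_i/\rho_j}$ for $j\ne i$. By Pythagoras,
$$\|g-g^0\|_{M_0}^2=\|g\|_{M_0}^2-p_i^0\le p_i-p_i^0,\qquad\|e_i-g^0\|_{M_0}^2=1-p_i^0.$$
Since $D\preceq M_0$,
$$\rho_iV_i=\|g-e_i\|_D^2\le2(p_i-1)+4(1-p_i^0).$$
If $\delta_i\le1/2$, then $1/2\le p_i\le2$ and $\rho_iV_i\le4\delta_i$. Otherwise $1\le2\delta_i$. In both cases $\min\{1,\rho_iV_i\}\le4\delta_i$. Take expectations with $n=N+1$.

*Part 2.* We have $S_{ii}=\rho_i/p_i$ and $S_{ij}=-S_{ii}a_{ij}$. Row $i$ of $S-D$ has squared norm
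$$\rho_i^2(1/p_i-1)^2+\rho_i^2V_i/p_i^2.$$
If $\delta_i\le1/2$, this is at most $4\delta_i^2+16\delta_i\le18\delta_i$. Otherwise it is at most $\|S-D\|^2\le1\le2\delta_i$. Sum over the rows with $n=N$. ∎

### B.3 Lower Bound

Take $n=N+1$. Split the indices into sets $I_1,I_2$ of sizes $n_1=\lfloor n/2\rfloor\in[N/2,N]$ and $n-n_1$. Let $P_k=X_k^\top(X_kX_k^\top+\mu)^{-1}X_k$, where $X_k$ contains the points in $I_k$. We bound $\operatorname{tr}(P_1P_2)$ from both sides.

*Small variance implies small overlap.* The vectors $(x_i,\sqrt\mu\,e_i)$ are linearly independent, with Gram matrix $G+\mu$. Work in their $n$-dimensional span. Let $\Pi_k$ project onto the span of those indexed by $I_k$. Direct computation gives $\operatorname{tr}(\Pi_1\Pi_2)=\operatorname{tr}(P_1P_2)$.

Let $z_i$ be the dual basis, normalized to unit length. Let $\Pi_k^*$ project onto the span of $\{z_i:i\in I_k\}$. Then $\Pi_1^*=I-\Pi_2$ and $\Pi_2^*=I-\Pi_1$, so $\operatorname{tr}(\Pi_1^*\Pi_2^*)=\operatorname{tr}(\Pi_1\Pi_2)$. For $i\ne j$,
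$$\langle z_i,z_j\rangle^2=\frac{\Omega_{ij}^2}{\Omega_{ii}\Omega_{jj}}=a_{ij}a_{ji}\le\frac{a_{ij}^2+a_{ji}^2}2.$$
Call $i$ good if $V_i\le1$. The Gram matrix of the good $z_i$ is $I+F$, with $\|F\|_F^2\le\sum_{\text{good}}V_i$.

Let $\Theta_1,\Theta_2,\Theta$ project onto the spans of the good $z_i$ in $I_1$, $I_2$ and $I_1\cup I_2$, respectively. Each projector is within Frobenius distance $\|F\|_F$ of the corresponding sum $\sum z_iz_i^\top$, because that sum has the same nonzero eigenvalues as the corresponding Gram matrix. By linear independence, $\operatorname{tr}\Theta=\operatorname{tr}\Theta_1+\operatorname{tr}\Theta_2$. Therefore
$$2\operatorname{tr}(\Theta_1\Theta_2)=\|\Theta_1+\Theta_2-\Theta\|_F^2\le9\|F\|_F^2.$$
Restoring one bad vector adds a rank-one projector, which increases the trace of the product by at most one. Hence
$$\operatorname{tr}(P_1P_2)\le5\sum_i\min\{1,V_i\}.\tag{10}$$

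*The expected overlap is large.* Form $Z,M_0,L$ from the points in $I_1$ alone. Substitution gives
$$\operatorname{tr}(AP_1)=\operatorname{tr}\big((M_0+L)^{-1}L\big)=n_1-\operatorname{tr}\big((M_0+L)^{-1}M_0\big),$$
which is increasing in $L$. We have $L\succeq ZAZ^\top$ and $M_0+ZAZ^\top\preceq I+2ZZ^\top$. With $\Sigma=Z^\top Z$, it follows that
$$\operatorname{tr}(AP_1)\ge\operatorname{tr}\big(A\Sigma(I+2\Sigma)^{-1}\big)\ge\tfrac1{25}\operatorname{tr}\big(A(9\Sigma-2\Sigma^2)\big).$$
The last step uses $1/(1+2s)\ge(9-2s)/25$ for $s\ge0$.

By (9), $\mathbb E\Sigma=(n_1/N)A\preceq I$ and $\mathbb E\Sigma^2\preceq\mathbb E\Sigma+(\mathbb E\Sigma)^2\preceq2\,\mathbb E\Sigma$. Thus $\operatorname{tr}(A\,\mathbb EP_1)\ge\|A\|_F^2/10$, and Cauchy–Schwarz gives $\|\mathbb EP_1\|_F^2\ge N\Delta/100$.

The two halves are independent. Also $\mathbb EP_2\succeq\mathbb EP_1$, because $P_k=I-\mu(X_k^\top X_k+\mu)^{-1}$ increases when a point is added. Hence $\mathbb E\operatorname{tr}(P_1P_2)\ge N\Delta/100$. Combining this with (10) and $n\le2N$ proves part 3. ∎

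## Appendix C. Proof of Theorem 2.5

Let $\hat H=X^\top X/N$. By linearity,
$$\langle\bar w-w^*,x\rangle=\langle\bar b,x\rangle+a(x)^\top\xi,$$
where $\bar b$ averages the noiseless error iterates $b_t$, with $b_0=-w^*$. Both $\bar b$ and $a(x)\in\mathbb R^N$ are independent of $\xi$.

**The signal.** Each step satisfies $\|b_t\|^2\le\|b_{t-1}\|^2-\gamma\langle b_{t-1},x_{i_t}\rangle^2$. Therefore $\|\bar b\|\le\|w^*\|$, and telescoping with convexity gives $\mathbb E\|\bar b\|_{\hat H}^2\le\kappa\|w^*\|^2$. Since $\mathbb E\|H-\hat H\|_F\le R^2/\sqrt N$, we get $\mathbb E\|\bar b\|_H^2\le B$.

**The mean response to noise.** Condition on $X$ and $x$. Averaging over the indices gives gradient descent, so $\mathbb Ea(x)=g(G)Xx$, where
$$g(y)=\frac{1-\psi_T(y/\mu)}y,\qquad\psi_T(s)=\frac1T\sum_{t<T}(1-s/T)^t.$$
The eigenvalues of $G/\mu$ and the values of $q$ lie in $[0,T]$. On this interval,
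$$\tfrac13(1-e^{-s/2})\le1-\psi_T(s)\le\min\{1,s\}.\tag{11}$$
The lower bound keeps only the terms with $t\ge T/2$. It follows that $cV(x)\le\|\mathbb Ea(x)\|^2\le CV(x)$.

**The fluctuation.** Still conditioning on $X$, run SGD on pure noise of unit variance:
$$w_t=(I-\gamma\hat H)w_{t-1}+\gamma X^\top\xi/N+\gamma\zeta_t.$$
Given $\xi$, the $\zeta_t$ are martingale differences. Let $m_t$ be the largest second moment of any training residual at times up to $t$. Then $\mathbb E\zeta_t\zeta_t^\top\preceq m_{t-1}\hat H$. Each coordinate of the mean residual $(I-\gamma G/N)^t\xi$ has second moment at most one. The second moment of residual $i$ at time $t$ is therefore at most
$$1+\gamma^2m_{t-1}\sum_{u\ge0}x_i^\top(I-\gamma\hat H)^{2u}\hat Hx_i\le1+\gamma R^2m_{t-1}.$$
Induction gives $m_t\le2$.

The fluctuation of $\bar w$ equals $\frac\gamma T\sum_{t=1}^{T-1}\sum_{u<T-t}(I-\gamma\hat H)^u\zeta_t$, and $\gamma\sum_{u<T}(1-\gamma\lambda)^u\le2/(\lambda+\kappa)$. Hence, for every vector $x$,
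$$\mathbb E\|a(x)-\mathbb Ea(x)\|^2\le\frac8T\,x^\top\hat H(\hat H+\kappa)^{-2}x=\frac{8V(x)}K.\tag{12}$$

**Test risk.** We now have $\mathbb E\|a(x)\|^2\le CV(x)$ and $\mathbb E\|a(x)\|\ge c\sqrt{V(x)}$. By Paley–Zygmund, $\|a(x)\|^2\ge cV(x)$ with conditional probability at least $c$. Given the indices as well, the prediction error is Gaussian with variance $\sigma^2\|a(x)\|^2$. A Gaussian of any mean exceeds half its standard deviation in absolute value with probability at least $1/2$. Using Jensen's inequality for the upper bound, we obtain
$$c\sigma^2\,\mathbb E\min\{1,V(x)\}\le\mathrm{Capped}\le C\sigma^2\,\mathbb E\min\{1,V(x)\}+B.\tag{13}$$
Now (2) follows from Lemma B.1 and $\min\{1,V\}\le\eta^{-1}\min\{1,\rho V\}+\mathbf 1\{\rho<\eta\}$.

**Training risk.** The residual vector is $\psi_T(G/\mu)\xi$ plus a fluctuation and a signal term. At training points $V(x_i)\le1$. By (12), the fluctuation has mean square at most $8\sigma^2/K$ per point. The signal term has mean square at most $B$ per point.

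Write $\psi_T(G/\mu)=h(S)$, with $h(r)=\psi_T(1/r-1)$. Since $|\psi_T'(s)|\le\min\{1,s^{-2}\}$, the function $h$ is $4$-Lipschitz on $[1/(1+T),1]$. Expanding in the eigenbases of $S$ and $D$ gives $\|h(S)-h(D)\|_F\le4\|S-D\|_F$. Moreover, $h(D)=\operatorname{diag}(\psi_T(q(x_i)))$, and $|\psi_T-\psi|\le1/T$ on $[0,T]$. Lemma B.1(2) and the triangle inequality in $L^2$ prove (3).

Finally, dropping the quadratic term of the training loss gives
$$\sigma^2-\mathrm{Train}\le\frac{2\sigma^2}N\,\mathbb E\operatorname{tr}\big(I-\psi_T(G/\mu)\big)\le\frac{4\sigma^2}N\,\mathbb E\operatorname{tr}f(\hat H/\kappa),$$
by (11). Applying (8) in the eigenbasis of $H$ proves (4). ∎

## Appendix D. Proofs of the Corollaries

**Lemma D.1.** Let $\ell(x)=x^\top(NH+\mu)^{-1}x$. Then $q\ge\ell$, $\Delta\le d_2(\kappa)/N$, and
$$\mathbb E\frac{q-\ell}{1+q}\le\sqrt{\Delta\,d_2(\kappa)/N}.$$

*Proof.* Let $\tilde A=H(H+\kappa)^{-1}$. From $H_\rho\preceq H$ we get $q\ge\ell$ and $A\preceq\tilde A$, which gives the first two claims. In an eigenbasis of $A$, with eigenvalues $\beta_j$,
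$$N\,\mathbb E[\rho(q-\ell)]=\sum_j\beta_j\frac{\tilde A_{jj}-\beta_j}{1-\beta_j}\le\sum_j\beta_j\tilde A_{jj}\le\|A\|_F\|\tilde A\|_F.\qquad∎$$

**Lemma D.2.** Let $\tau$ be slowly varying, and put $\nu_i=N\lambda_i/\tau(N)$. Then $\tau(N)\ge cN^{-1/4}$ and
$$\nu_N\to0,\qquad\frac1N\sum_{i>N}\nu_i=1,\qquad\frac1N\sum_{i\le N}\nu_i^{2/3}\to0.\tag{14}$$
Consequently $\sum_i\min\{1,\nu_i^2\}=o(N)$ and $\mathbb Es_N\to1$. For Gaussian and homogeneous distributions, $s_N\to1$ in $L^2$.

*Proof.* We have $(i/2)\lambda_i\le\tau(\lfloor i/2\rfloor)-\tau(i)=o(\tau(i))$, so $\epsilon_i:=i\lambda_i/\tau(i)\to0$. For large $k$, $\tau(2k)\ge2^{-1/4}\tau(k)$. With monotonicity, this gives $\tau(i)/\tau(N)\le C(N/i)^{1/4}$ for $1\le i\le N$. Hence $\nu_i^{2/3}\le C\epsilon_i^{2/3}(N/i)^{5/6}$ for $i\le N$, which proves (14).

The two consequences follow by splitting the sums at $N$, using $\mathbb Es_N=N^{-1}\sum_i\nu_i/(1+\nu_i)$. The variance of $s_N$ is zero in the homogeneous case and at most $2N^{-2}\sum_i\min\{1,\nu_i^2\}$ in the Gaussian case. ∎

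### D.1 Proof of Corollary 2.6

*Sufficiency.* Given (5), set $\mu=\tau(k)$. Choose $K\to\infty$ large enough that $\gamma=1/(\mu K)\le1/(2R^2)$. Then $B\to0$. Splitting the spectrum at $k$ gives $d_2(\kappa)=o(N)$ and $d_1(\kappa)=N+o(N)$, so $\mathbb E\ell\to1$.

By Lemma D.1, $\Delta\to0$ and $(1+\ell)/(1+q)\to1$ in probability. Thus $q$ is bounded in probability, and (2) gives $\mathrm{Capped}\to0$.

Assumption 2.3(a) gives $\mathbb E\ell^2\le\alpha(\mathbb E\ell)^2$. By Paley–Zygmund, $\mathbb P(q\ge\mathbb E\ell/2)\ge1/(4\alpha)$. Now (3) shows that SGD overfits.

*Necessity.* By (4), overfitting implies $d_1(\kappa)\ge\theta N$ for some $\theta>0$ and all large $N$. Increase $\mu$, and with it $\kappa$, until $d_1(\kappa)=\theta N$. This decreases $V(x)$ pointwise. By (13) at the original value and Lemma B.1(3) at the new one, $\Delta\to0$ at the new value. Since $d_2\le\theta N$ and $\mathbb E\ell=\theta$, Lemma D.1 shows that $q$ is bounded in probability there.

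Write $\tilde A=N\,\mathbb E[\tilde x\tilde x^\top]$, with $\tilde x=(NH+\mu)^{-1/2}x$. Split it as $\tilde A_1+\tilde A_2$ according to whether $\rho\ge\eta$ or $\rho<\eta$. Then
$$\eta\tilde A_1\preceq(H+\kappa)^{-1/2}H_\rho(H+\kappa)^{-1/2}.$$
The right side has the same nonzero eigenvalues as $H_\rho^{1/2}(H+\kappa)^{-1}H_\rho^{1/2}\preceq A$. Also $0\preceq\tilde A_2\preceq I$. Therefore
$$\frac{d_2}N\le\frac{2\|\tilde A_1\|_F^2+2\operatorname{tr}\tilde A_2}N\le\frac{2\Delta}{\eta^2}+2\theta\sqrt{\alpha\,\mathbb P(\rho<\eta)}.$$
Letting $N\to\infty$ and then $\eta\to0$ gives $d_2=o(N)$.

Take $k=\#\{i:\lambda_i\ge\kappa\}\le4d_2$. Then $\tau(k)\ge\kappa(d_1-k)$ and $\sum_{i>k}\lambda_i^2\le4\kappa^2d_2$. Since $d_1\ge\theta N$, condition (5) follows.

*Fixed distributions.* Under (5), Cauchy–Schwarz gives
$$\tau(k)-\tau(2N)\le\Big(2N\sum_{i>k}\lambda_i^2\Big)^{1/2}=o(\tau(k)).$$
Hence $\tau(2N)/\tau(N)\to1$. Conversely, for slowly varying $\tau$, Lemma D.2 gives $d_2=o(N)$ and $d_1\sim N$ at $\kappa=\tau(N)/N$. The choice of $k$ in the preceding paragraph yields (5). ∎

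### D.2 Proof of Corollary 2.7

By (4), $\sigma^2-\mathrm{Train}\le4\sigma^2(k/N+\gamma K\tau(k))$ for every $k$. Take $k=\lceil\epsilon N\rceil$, use slow variation, and let $\epsilon\to0$. This proves the first claim.

For the second, let $\theta_N=\gamma K\tau(N)$. We have $K\to\infty$ and $B\to0$. Both $d_2(\kappa)/N$ and $\mathbb E|\ell-\theta_Ns_N|$ are at most $CN^{-1}\sum_i\min\{1,\nu_i^2\}\to0$. By Lemma D.1, $\Delta\to0$ and $q-\theta s_N\to0$ in probability. Apply (2) and (3). Under Assumption 2.3(a), Paley–Zygmund gives overfitting as above. ∎

### D.3 Proof of Example 2.8

The iteration defining $\rho$ keeps it constant on the support. Thus $A$ has one eigenvalue at most one, and $N^2$ equal eigenvalues whose sum is at most $\operatorname{tr}A\le N$. This gives $\Delta\le2/N$. Also $(\mu+1/N)^{-1}\le q\le K/2$. Theorem 2.5 proves the first claim.

With probability bounded away from zero, exactly one pair of training points shares an index $J$, their signs are opposite, and the test index is new. Label this pair so that $\zeta_1=1$ and $\zeta_2=-1$. Eliminating the one-hot coefficients shows that the first ridge coefficient is
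$$\frac{y_1-y_2+\omega\sum_{i>2}\zeta_iy_i}{2+\mu+(N-2)\omega},\qquad\omega=\frac\mu{1+\mu}.$$
For $0\le\mu\le1/N$ the denominator is at most $3$, so $V(x)\ge2/9$. This proves the claim for OLS and ridge regression, and (13) transfers it to SGD. ∎

## Appendix E. Proofs for Momentum

### E.1 The Mean Response

Let $n=2^m\le N$. For complex $|z|<1$, put $s=1-z$ and
$$F(z)=\sum_{j=0}^m\frac{b_j}{1+(2^j-1)s},\qquad\Phi(z)=s+\lambda zF(z).$$
Define $p_t(\lambda)$ and $r_t(\lambda)$ by the power series $F/\Phi=\sum_tp_tz^t$ and $1/\Phi=\sum_tr_tz^t$.

In (6), the map from $(h_t)$ to $(w_t)$ has generating function $F/s$. With $e_t=w_t-w^*$, write $h_t=-He_{t-1}+\zeta_t$, where
$$\zeta_t=\xi_tx_t+(H-x_tx_t^\top)e_{t-1}$$
is a martingale difference. Solving in each eigendirection gives
$$e_t=-r_t(H)w^*+\sum_{j=1}^tp_{t-j}(H)\zeta_j.\tag{15}$$

**Lemma E.1.** There is an absolute $c_0>0$ such that the following hold whenever $0\le\gamma\lambda\le c_0\sqrt n$ and $0\le t\le N$.

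1. $\lambda^2\sum_{u=0}^Np_u^2\le C\min\{N(\gamma\lambda)^2,\ (\gamma\lambda)^{2/3}n^{-1/3}\}$.
2. $\lambda|p_t|\le C(\gamma\lambda)^{2/3}n^{-1/3}$ and $|p_t-\gamma|\le\gamma e^{-t/n}+C\gamma^2\lambda N$.
3. $|r_t|\le C$, and $\lambda r_t^2\le C/(\gamma t)$ if $t\ge n$.

*Proof.* Let $\Gamma=\gamma(1+n|s|)^{-1/2}$. The weights satisfy $\frac\gamma4\sqrt{2^j/n}\le b_j\le\gamma\sqrt{2^j/n}$. Since $\operatorname{Re}s>0$ and $|s|<2$,
$$|1+(2^j-1)s|\ge\max\{1,(2^j-1)|s|\}\ge(1+2^j|s|)/3.$$
Summing geometric series gives $|F|\le C\Gamma$ and $|F'|\le C\Gamma/|s|$.

Every summand of $F$ has positive real part. Take the largest $j\le m$ with $(2^j-1)|s|\le1$. Its summand has real part at least $b_j/4\ge c\Gamma$. Hence $\operatorname{Re}F\ge c\Gamma\ge c'|F|$.

The angle between $s$ and $F$ is thus bounded away from $\pi$, so $|s+\lambda F|\ge c(|s|+\lambda|F|)$. Now $\Phi=s+\lambda F-\lambda sF$, and
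$$\lambda|sF|\le\sqrt{\lambda|sF|}\,(|s|+\lambda|F|),\qquad\lambda|sF|\le C\gamma\lambda/\sqrt n\le Cc_0.$$
For small $c_0$, we obtain throughout the open unit disk
$$|\Phi|\ge c(|s|+\lambda\Gamma),\qquad|\Phi'|\le C|\Phi|/|s|.\tag{16}$$

For an integer $M\ge1$, use the circle $z=(1-\frac1{2M})e^{i\omega}$, $|\omega|\le\pi$. On it, $|s|\asymp|\omega|+1/M$ and $|z|^{-M}\le2$. First take $M=N$. By (16),
$$\Big|\frac{\lambda F}\Phi\Big|\le C\min\Big\{1,\ \frac{\gamma\lambda}{|s|},\ \frac{\gamma\lambda}{\sqrt n\,|s|^{3/2}}\Big\}.$$
Parseval's identity gives part 1, and Cauchy's coefficient formula gives the first bound in part 2.

Next, $|F/\Phi-F/s|\le C\gamma^2\lambda/|s|^2$, so $|p_t(\lambda)-p_t(0)|\le C\gamma^2\lambda N$. Also $p_t(0)=\sum_jb_j(1-(1-2^{-j})^{t+1})$ is within $\gamma e^{-t/n}$ of $\gamma$. This completes part 2.

We have $r_0=1$. For $t\ge1$, apply Cauchy's formula to $(1/\Phi)'$ with $M=t$:
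$$|r_t|\le\frac Ct\int_{-\pi}^\pi\frac{d\omega}{|s||\Phi|}.$$
Using $|\Phi|\ge c|s|$ gives $|r_t|\le C$. If $t\ge n$, then $\Gamma\ge c\gamma(t|s|)^{-1/2}$ on this circle. Hence $|\Phi|\ge c\sqrt{|s|\lambda\Gamma}\ge c\sqrt{\gamma\lambda}\,(|s|/t)^{1/4}$. Integration gives $|r_t|\le C(\gamma\lambda t)^{-1/2}$. ∎

### E.2 Proof of Theorem 5.1

Fix $\delta\in(0,1]$ and choose $n=2^m\in(\delta N/2,\delta N]$. Below, constants $C$ do not depend on $\delta$, and $o(1)$ refers to $N\to\infty$ with $\delta$ fixed. Since $\gamma\le CN^{1/4}$, Lemma E.1 applies to every eigenvalue for large $N$.

For a function $f$, write $\|f\|_*=\operatorname{tr}(H|f|(H))$. Define
$$k(\lambda)=\lambda\sum_{u=0}^Np_u(\lambda)^2,\qquad\bar p(\lambda)=\max_{u\le N}|p_u(\lambda)|,\qquad\chi=\|k\|_*.$$
We have $\gamma\lambda_i=\theta\nu_i/N$. In Lemma E.1, use the bounds with exponent $2/3$ for $i\le N$ and the other bounds for $i>N$. By (14), uniformly in $u\le N$,
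$$\chi=o(1),\qquad\|\bar p\|_*\le2\theta+o(1),\qquad\Big\|p_u(\lambda)-\frac\theta{N\lambda+\tau(N)}\Big\|_*\le\theta e^{-u/n}+o(1).\tag{17}$$

**Test risk.** Let $\varepsilon_t=\mathbb E\|e_t\|_H^2$. By (15), martingale orthogonality and Assumption 2.3(a),
$$\varepsilon_t\le\|r_t(H)w^*\|_H^2+\chi\Big(\sigma^2+\alpha\max_{j<t}\varepsilon_j\Big).$$
Once $\alpha\chi\le1/2$, Lemma E.1(3) gives
$$\max_{t\le N}\varepsilon_t\le C,\qquad\max_{n\le t\le N}\varepsilon_t=o(1).\tag{18}$$
In particular, $\mathrm{Excess}=\varepsilon_N\to0$.

**The influence of one sample.** Fix $t$, and write $x=x_t$, $U=N-t$ and $g=\xi_t-\langle x,e_{t-1}\rangle$. Let $\tilde e$ be the error trajectory obtained by replacing $h_t$ with zero. It is independent of $(x_t,\xi_t)$. By linearity, $e_N=\tilde e_N+g\phi_U$, where
$$\phi_u=p_u(H)x+\sum_{j=1}^up_{u-j}(H)(H-x_{t+j}x_{t+j}^\top)\phi_{j-1}.$$
Let $\mathbb E_t$ denote expectation given the first $t$ samples. Orthogonality and Assumption 2.3(a) give
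$$\sum_{u\le U}\mathbb E_t\|\phi_u\|_H^2\le x^\top k(H)x+\alpha\chi\sum_{u\le U}\mathbb E_t\|\phi_u\|_H^2.$$
The sum is therefore at most $2x^\top k(H)x$.

For any $x'$, we have $(x^\top p_u(H)x')^2\le(x^\top\bar p(H)x)(x'^\top\bar p(H)x')$. Using Assumption 2.3(a) again,
$$\mathbb E_t\big(\langle x,\phi_U\rangle-x^\top p_U(H)x\big)^2\le2\alpha\|\bar p\|_*\,(x^\top\bar p(H)x)(x^\top k(H)x).\tag{19}$$
Assumption 2.3(b), Cauchy–Schwarz and (18) also give, for bounded $f_1,f_2\ge0$,
$$\mathbb E[g^2\,x^\top f_1(H)x]\le C\|f_1\|_*,\qquad\mathbb E[g^2(x^\top f_1(H)x)(x^\top f_2(H)x)]\le C\|f_1\|_*\|f_2\|_*.\tag{20}$$

**Training risk.** The difference between the residual $y_t-\langle x,w_N\rangle$ and $\xi_t(1-\theta s_N(x))$ equals
$$-\langle x,\tilde e_N\rangle-g\big(\langle x,\phi_U\rangle-x^\top p_U(H)x\big)-g\big(x^\top p_U(H)x-\theta s_N(x)\big)+\theta s_N(x)\langle x,e_{t-1}\rangle.$$
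We bound the second moments of these four terms, uniformly in $t$.

1. The first equals $\mathbb E\|\tilde e_N\|_H^2\le2\varepsilon_N+2\,\mathbb E\|g\phi_U\|_H^2\le2\varepsilon_N+C\chi$.
2. The second is at most $C\chi$, by (17), (19) and (20).
3. The third is at most $Ce^{-2U/n}+o(1)$, by (17) and (20).
4. The fourth is at most $C\varepsilon_{t-1}$, by Assumption 2.3(b).

By (18), the average of these bounds over $t$ is at most $Cn/N+o(1)$. Therefore
$$\limsup_{N\to\infty}\Big|\sqrt{\mathrm{Train}}-\sigma\sqrt{\mathbb E(1-\theta s_N)^2}\Big|\le C\sqrt\delta.$$
A diagonal argument gives $\delta_N\to0$ along which both this difference and the excess risk vanish. Since $\mathbb Es_N\to1$ and $\mathbb Es_N^2\le\alpha(\mathbb Es_N)^2$, this proves the training formula and the bound at $\theta=1/\alpha$. The last assertion follows from Lemma D.2. ∎
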